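\documentclass[11pt]{article}
\usepackage{booktabs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\rr}{\mathbf{r}}

\begin{document}

\title{A Short Proof of Support Recovery from Noisy Measurements by
Orthogonal Matching Pursuit\thanks{Keywords: orthogonal matching
pursuit, restricted isometry constant, support recovery, bounded noise}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Orthogonal matching pursuit (OMP) builds up the support of a sparse
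signal one index at a time. Shen and Li proved that it finds the exact
support from noisy measurements when $\delta_{K+1}<1/(\sqrt K+3)$ and
the nonzero entries are large enough. We derive their theorem from one
triangle inequality and the Cauchy--Schwarz inequality in the plane.
The same lines give the later, stronger form of the theorem, which has
the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$.
\end{abstract}

\section{Introduction}

Compressed sensing is concerned with recovering a sparse signal from
few linear measurements. A vector $\x\in\R^n$ is \emph{$K$-sparse} if
its support $\Om$ has at most $K$ elements, where $1\le K<n$. One observes
\begin{equation}\label{model}
\y=A\x+\z,
\end{equation}
with a known real $m\times n$ matrix $A$ and unknown noise $\z$, and
wishes to find $\Om$. Orthogonal matching pursuit (OMP) \cite{PRK,T}
does this greedily. It picks a column of $A$ having the largest
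correlation with the current residual $\rr_k$, refits $\y$ by least
squares on all the columns picked so far, and repeats. Write $A^*$ for
the transpose. The stopping rule depends on what is known about the noise.
\begin{itemize}
\item[(1)] If $\|\z\|_2\le B_2$, one stops once $\|\rr_k\|_2\le B_2$.
\item[(2)] If $\|A^*\z\|_\infty\le B_\infty$, one stops once
$\|A^*\rr_k\|_\infty$ is at most a given multiple of $B_\infty$.
\end{itemize}
Throughout, $\delta=\delta_{K+1}$ is the \emph{restricted isometry
constant} of order $K+1$ \cite{CT}, that is, the least number for which
\begin{equation}\label{RIP}
(1-\delta)\|\uu\|_2^2\le\|A\uu\|_2^2\le(1+\delta)\|\uu\|_2^2
\quad\text{whenever $\uu$ is $(K+1)$-sparse.}
\end{equation}

Without noise, Davenport and Wakin \cite{DW} showed that OMP succeeds
if $\delta<1/(3\sqrt K)$. Mo and Shen \cite{MS}, Wang and Shim
\cite{WS}, and Maleh \cite{Ma} relaxed this to $\delta<1/(\sqrt K+1)$.
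Mo \cite{Mo} reached $\delta<1/\sqrt{K+1}$ and showed that OMP can fail
at equality.

With noise, Cai and Wang \cite{CW} gave guarantees in terms of
coherence. The main theorem of Shen and Li \cite[Theorem 3.3]{SL}
states that, for a matrix with unit columns, OMP with rule (1) finds
$\Om$ provided that
\begin{equation}\label{SL}
\delta<\frac1{\sqrt K+3},\qquad
|x_i|>\frac{2(1-\delta)B_2}{(1-\delta)^2-\delta(1+\sqrt K)}
\quad(i\in\Om).
\end{equation}
After improvements in \cite{WHC,ChW,YH}, Wen, Zhou, Wang, Tang and Mo
\cite{W} dropped the normalization and weakened (\ref{SL}) to
\begin{equation}\label{sharp}
\delta<\frac1{\sqrt{K+1}},\qquad
|x_i|>\frac{2B_2}{1-\delta\sqrt{K+1}}\quad(i\in\Om).
\end{equation}
Liu, Fang and Liu \cite{LFL} refined the bound on $|x_i|$ further. We
do not pursue that refinement.

The earlier proofs known to us follow two patterns. The first bounds
the correlations on $\Om$ from below, bounds those off $\Om$ from
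above, accounts for the noise in each, and compares the results. Its
shortest versions are those of Maleh \cite{Ma} and of Yang and de Hoog
\cite{YH}. It applies (\ref{RIP}) to the two sides separately and
misses the sharp constant. The second pattern \cite{Mo,W} attains that
constant through a difference-of-squares identity with a tuned
parameter of the form $(\sqrt{s+1}-1)/\sqrt s$. With noise it also
needs a restricted isometry estimate for the projected columns of $A$.

We prove the theorem under (\ref{sharp}) by estimating a single
quantity: the Euclidean distance, on $\Om$ and one wrong index, between
the correlations $A^*\rr_k$ and the current error $\x-\x_k$. This
handles the right indices, the wrong index and the noise at once. There
is no pseudoinverse, projected matrix or tuned parameter. The whole
argument is Lemma \ref{key} and the proof of Theorem \ref{l2}, and it
relies on no cited result.

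The ingredients have precedents. Viewing $A^*\rr_k$ as an approximation
to the missing part of the signal goes back at least to \cite{NT}, and
is done entry by entry for OMP in \cite{DW}. Maleh \cite{Ma} works
directly with $\x-\x_k$. Merging the errors on two disjoint index sets
by Cauchy--Schwarz, before applying (\ref{RIP}), is a step in Foucart's
analysis of hard thresholding pursuit \cite{F}. Our observation is that
this step, with weights $1$ and $\sqrt s$, where $s$ indices remain to
be found, already gives the sharp condition for OMP.

Section \ref{prelim} fixes notation and proves the one inequality we
need. Section \ref{results} deduces the main theorem, together with the
one-step, Gaussian and $l_\infty$ results that accompany it in \cite{SL}.

\section{Preliminaries}\label{prelim}

For an index set $T$, let $A_T$ consist of the columns of $A$ indexed
by $T$, and let $\uu_T$ agree with $\uu$ on $T$ and vanish elsewhere.
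Vectors supported in $T$ are identified with elements of $\R^T$. The
algorithm is given in Table \ref{alg}, where ties may be broken in any
way. The normal equations of its least squares step say that
\begin{equation}\label{normal}
A^*\rr_k\ \text{ vanishes on }\ \Om_k.
\end{equation}

\begin{table}[ht]
\centering
\caption{The OMP iteration}\label{alg}
\begin{tabular}{l}
\toprule
\textbf{Input}: $A$, $\y$ and a stopping rule\\
\midrule
Start from $k=0$, $\Om_0=\emptyset$, $\x_0=0$, $\rr_0=\y$.\\
\textbf{while} $\rr_k$ does not satisfy the stopping rule\\
\quad choose $i$ maximizing $|(A^*\rr_k)_i|$ and put $\Om_{k+1}=\Om_k\cup\{i\}$\\
\quad let $\x_{k+1}$ minimize $\|\y-A\uu\|_2$ over $\uu$ supported in $\Om_{k+1}$\\
\quad put $\rr_{k+1}=\y-A\x_{k+1}$ and increase $k$ by one\\
\midrule
\textbf{Output}: $\Om_k$ and $\x_k$\\
\bottomrule
\end{tabular}
\end{table}

The next lemma plays the role of \cite[Lemma II.2]{Mo} and
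\cite[Lemma 1]{W}.

\begin{lem}\label{key}
Assume $\delta\le1$. Let $\h$ be supported in a set $T$ with
$|T|\le K$, let $\w\in\R^m$, and put $\g=A^*(A\h+\w)$. Then for all
$j\notin T$ and $s\ge1$,
\[
\|\g_T\|_2-\sqrt s\,|g_j|\ \ge\
(1-\delta\sqrt{s+1})\|\h\|_2-2\sqrt s\,\|\w\|_2.
\]
\end{lem}

\begin{proof}
Let $S=T\cup\{j\}$, so that $\h-\g_S=(I-A_S^*A_S)\h-A_S^*\w$. By
(\ref{RIP}) the eigenvalues of $A_S^*A_S$ lie in $[1-\delta,1+\delta]$,
so $I-A_S^*A_S$ has norm at most $\delta$ and $A_S^*$ has norm at most
$\sqrt2$. Therefore
\begin{align*}
\|\h\|_2-\|\g_T\|_2+\sqrt s\,|g_j|
&\le\|\h-\g_T\|_2+\sqrt s\,|g_j|\\
&\le\sqrt{s+1}\,\|\h-\g_S\|_2
\le\sqrt{s+1}\,\bigl(\delta\|\h\|_2+\sqrt2\,\|\w\|_2\bigr).
\end{align*}
The middle step is Cauchy--Schwarz in $\R^2$, since
$\|\h-\g_T\|_2^2+g_j^2=\|\h-\g_S\|_2^2$. Now use $2(s+1)\le4s$.
\end{proof}

\section{$l_2$ and $l_\infty$ Bounded Noise}\label{results}

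From now on $\x$ is $K$-sparse with support $\Om$, and $\y$ is given by
(\ref{model}). Each theorem below has the same number as its
counterpart in \cite{SL}. We begin with a comparison of constants,
whose only purpose is to show that the hypotheses of \cite{SL} imply ours.

\begin{lem}\label{compare}
If $\delta<1/(\sqrt K+3)$ and $1\le s\le t\le K$, then
\[
0<\frac{(1-\delta)^2-\delta(1+\sqrt t)}{1-\delta}\le1-\delta\sqrt{s+1}.
\]
In particular, (\ref{SL}) implies (\ref{sharp}).
\end{lem}

\begin{proof}
The numerator equals $1-\delta(3+\sqrt t)+\delta^2>0$. The fraction is
at most $1-\delta(1+\sqrt t)$, and $1+\sqrt t\ge\sqrt{s+1}$.
\end{proof}

Next comes the criterion for a single iteration. The main theorem will
not depend on it. Let $P_k$ be the orthogonal projection onto the span
of the columns indexed by $\Om_k$, and let $\z_k=(I-P_k)\z$.

\begin{thm}\label{step}
Suppose $\Om_k\subsetneq\Om$, and put $U=\Om\setminus\Om_k$ and
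$s=|U|$. If
\begin{equation}\label{stepcond}
(1-\delta\sqrt{s+1})\|\x_U\|_2>2\sqrt s\,\|A^*\z_k\|_\infty,
\end{equation}
then the next index chosen by OMP lies in $U$.
\end{thm}

\begin{proof}
Note that (\ref{stepcond}) forces $\delta\sqrt{s+1}<1$. Write
$P_kA\x=A\uu$ with $\uu$ supported in $\Om_k$, and put $\h=\x-\uu$.
Then $\h$ is supported in $\Om$, $\h_U=\x_U$, and $\rr_k=A\h+\z_k$. The
vector $\g=A^*A\h=A^*(I-P_k)A\x$ vanishes on $\Om_k$, so
$\|\g_\Om\|_2\le\sqrt s\,\|\g_U\|_\infty$. Lemma \ref{key} with $T=\Om$
and $\w=0$ gives
\begin{equation}\label{gap}
\|\g_U\|_\infty-|g_j|\ge(1-\delta\sqrt{s+1})\frac{\|\x_U\|_2}{\sqrt s}
\qquad(j\notin\Om).
\end{equation}
This gap exceeds $2\|A^*\z_k\|_\infty$, so it stays positive when $\g$
is replaced by $A^*\rr_k=\g+A^*\z_k$. With (\ref{normal}), this proves
the claim.
\end{proof}

In \cite[Theorem 3.2]{SL} the hypotheses are $\delta<1/(\sqrt K+3)$ and
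\[
\|\x_U\|_2>
\frac{2(1-\delta)\sqrt{K-k}\,\|A^*\z_k\|_\infty}
{(1-\delta)^2-\delta(1+\sqrt{K-k})}.
\]
That $k$ correct indices have already been chosen is tacit in the
statement there and is used in its proof. Lemma \ref{compare} with
$t=K-k$ shows that these hypotheses imply (\ref{stepcond}).

We now prove the main theorem, directly from Lemma \ref{key}.

\begin{thm}\label{l2}
Suppose $\|\z\|_2\le B_2$, $\delta<1/\sqrt{K+1}$ and
\[
|x_i|>\frac{2B_2}{1-\delta\sqrt{K+1}}\qquad\text{for all } i\in\Om.
\]
Then OMP with the stopping rule $\|\rr_k\|_2\le B_2$ performs exactly
$|\Om|$ iterations and returns $\Om$. In particular, this holds under
(\ref{SL}).
\end{thm}

\begin{proof}
Suppose $\Om_k\subsetneq\Om$, and put $U=\Om\setminus\Om_k$, $s=|U|$
and $\h=\x-\x_k$. Then $\rr_k=A\h+\z$. The vector $\h$ is supported in
$\Om$ and agrees with $\x$ on the $s$ indices of $U$, so
\begin{equation}\label{large}
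(1-\delta\sqrt{s+1})\|\h\|_2>2\sqrt s\,B_2.
\end{equation}
The algorithm does not stop here, because by (\ref{RIP}) and (\ref{large}),
\[
\|\rr_k\|_2\ge\|A\h\|_2-B_2\ge(1-\delta)\|\h\|_2-B_2>B_2.
\]
Apply Lemma \ref{key} with $T=\Om$ and $\w=\z$, so that $\g=A^*\rr_k$.
By (\ref{large}) and (\ref{normal}),
\[
\sqrt s\,|g_j|<\|\g_\Om\|_2=\|\g_U\|_2\le\sqrt s\,\|\g_U\|_\infty
\qquad(j\notin\Om).
\]
Hence the next index lies in $U$. By induction, $\Om_k=\Om$ for
$k=|\Om|$. At that point $\x$ is a candidate in the least squares
problem, so $\|\rr_k\|_2\le\|\y-A\x\|_2\le B_2$ and the algorithm stops.
\end{proof}

Gaussian noise is handled as in \cite{SL}. Cai, Xu and Zhang \cite{CXZ}
proved that $\z\sim N(0,\sigma^2I_m)$ satisfies
$\|\z\|_2\le\sigma\sqrt{m+2\sqrt{m\log m}}$ with probability at least
$1-1/m$. Applying Theorem \ref{l2} on this event gives the next statement.

\begin{thm}
Let $\z\sim N(0,\sigma^2I_m)$ and $B_2=\sigma\sqrt{m+2\sqrt{m\log m}}$,
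and assume (\ref{sharp}). Then, with probability at least $1-1/m$, OMP
with the stopping rule $\|\rr_k\|_2\le B_2$ returns $\Om$.
\end{thm}

We turn last to $l_\infty$ bounded noise. Here Lemma \ref{key} can be
applied to the noise as well as to the signal.

\begin{thm}\label{linf}
Suppose $\|A^*\z\|_\infty\le B_\infty$, $\delta<1/\sqrt{K+1}$ and
\begin{equation}\label{infcond}
|x_i|>\frac{4B_\infty}{1-\delta\sqrt{K+1}}\qquad\text{for all } i\in\Om.
\end{equation}
Then OMP with the stopping rule $\|A^*\rr_k\|_\infty\le2B_\infty$
performs exactly $|\Om|$ iterations and returns $\Om$.
\end{thm}

\begin{proof}
Suppose $\Om_k\subseteq\Om$. Write $P_k\z=A\uu$ with $\uu$ supported in
$\Om_k$. Then $\p=A^*A\uu$ agrees with $A^*\z$ on $\Om_k$. Lemma
\ref{key} with $T=\Om_k$, $\h=\uu$, $\w=0$ and $s=K$ gives
\[
\sqrt K\,|p_j|\le\|\p_{\Om_k}\|_2\le\sqrt K\,B_\infty
\qquad(j\notin\Om_k).
\]
Thus $\|\p\|_\infty\le B_\infty$, and
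$\|A^*\z_k\|_\infty=\|A^*\z-\p\|_\infty\le2B_\infty$.

If $\Om_k\ne\Om$, then (\ref{infcond}) makes the right side of
(\ref{gap}) larger than $4B_\infty$, so (\ref{stepcond}) holds. In the
notation of (\ref{gap}),
$\|A^*\rr_k\|_\infty\ge\|\g_U\|_\infty-2B_\infty>2B_\infty$. The
algorithm therefore continues, and by Theorem \ref{step} it picks a new
index of $\Om$. If $\Om_k=\Om$, then $\rr_k=\z_k$ and the algorithm stops.
\end{proof}

The hypothesis of \cite[Theorem 3.5]{SL} is (\ref{SL}) with $B_2$
replaced by $(1+\sqrt{K/(1-\delta)})B_\infty$. This quantity is at
least $2B_\infty$, so Lemma \ref{compare} yields (\ref{infcond}). The
stopping threshold in \cite{SL} is $B_\infty$. Lowering the threshold
cannot make OMP stop sooner, so with that rule too the first $|\Om|$
iterations take place and select exactly $\Om$. This is what the
argument in \cite{SL} establishes. With that threshold, however, OMP
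may go on to add a wrong index \cite[Example 1]{W}, which is why we use
$2B_\infty$.

Wen et al.\ \cite[Theorem 4]{W} showed that the constant $4$ in
(\ref{infcond}) cannot be replaced by any number below $2$. Their
sufficient condition has a factor of order $\sqrt K$ in its place, and
they asked whether this gap can be bridged. Theorem \ref{linf} reduces
it to a factor of $2$.

\end{document}
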